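\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\ROC}{\mathrm{ROC}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\mhat}{\widehat m}
\newcommand{\fhat}{\widehat f}
\newcommand{\rhat}{\widehat r}
\newcommand{\chat}{\widehat c}
\newcommand{\thetahat}{\widehat\theta}
\newcommand{\eps}{\varepsilon}

\title{\bf ssROC Revisited: An Elementary Proof of the Influence Function Expansions for Semi-Supervised ROC Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Keywords:} ROC Analysis; Semi-supervised; Kernel Regression; Influence Function

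\section*{ABSTRACT}

\noindent\textbf{Objective:} The main theorem of Gao et al.\ gives the influence functions of a semi-supervised estimator (ssROC) and a supervised estimator (supROC) of the receiver operating characteristic (ROC) curve of an estimated score. We give a simpler proof.

\noindent\textbf{Materials and methods:} We round the fitted parameter and the threshold to finite grids, and linearize the kernel regression around a slightly inflated mean of its denominator.

\noindent\textbf{Results:} Both expansions follow from the inequalities of Bernstein and Chebyshev. The proof covers the full range of bandwidths, and the ratio of labeled to unlabeled sample sizes may tend to zero arbitrarily slowly.

\noindent\textbf{Discussion:} The original argument uses regularity that its hypotheses do not list, and an example shows that those hypotheses alone are insufficient. We state the regularity explicitly. For the usual nonnegative kernels, no lower bound on the score density is needed.

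\noindent\textbf{Conclusion:} The theorem can be proved without weak convergence of processes, the functional delta method, or uniform consistency of the kernel regression.

\section*{BACKGROUND AND SIGNIFICANCE}

A phenotyping algorithm assigns a score to every patient in a health record system, but chart review supplies the true label for only a few. Gronsbell and Cai \cite{GC} proposed to evaluate such a score by smoothing the available labels against it and averaging the fitted values over the unlabeled records. Gao et al.\ \cite{Gao} developed this method, under the name ssROC, for scores fitted without gold-standard labels. Their Theorem 1 gives linear expansions for ssROC and supROC, and their variance comparison follows from it.

The proof in \cite{Gao} establishes weak convergence of four processes, two for each estimator. It draws on a uniform law of large numbers, a functional central limit theorem, stochastic equicontinuity in the threshold and the model parameter, the functional delta method, and the uniform rates of Mack and Silverman \cite{MS}. Related work treats covariate shift with a polynomially larger unlabeled sample \cite{Wang}, linear and isotonic calibration of a fixed score \cite{vdL}, and cross-fitted ROC estimators \cite{Shi}. Those results concern other estimators, and we know of no later simplification of the proof in \cite{Gao}.

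Our ingredients have a long history. The supervised limit theory for a fixed score is in \cite{HT}. Linearizing a kernel ratio and exchanging the order of averaging is standard \cite{Cheng,CC,Newey}, and it also underlies \cite{GC,Gao}. The resulting view of imputation as weighting is developed in \cite{LH}. Discretizing an estimated parameter is a device of Le Cam \cite{LeCam}. The covering bound in Lemma~\ref{lem:smooth} comes from distribution-free regression \cite{DW,GKKW}, and our inversion step is of Bahadur's type \cite{Bah}. We combine these ideas so that the only stochastic estimates needed concern finitely many bounded averages.

\section*{OBJECTIVE}

Our aims are to:
\begin{enumerate}
\item State Theorem 1 of \cite{Gao} with its regularity conditions made explicit.
\item Prove both expansions by one elementary argument that accounts for the dependence of the fitted score on the data.
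\end{enumerate}

\section*{MATERIALS AND METHODS}

\subsection*{Data structure \& notation}

We observe labeled pairs $(Y_i,Z_i)$, $1\le i\le n$, with $Y_i\in\{0,1\}$, and unlabeled features $Z_i$, $n<i\le n+N$. Averages over the two samples are written $\Pn$ and $\PN$. A working model gives a score $S_\theta=S_\theta(Z)$, $\theta\in\mathbb R^p$. The fitted parameter is $\thetahat$ and its limit is $\theta_0$. Put
\[
S=S_{\thetahat},\qquad S_0=S_{\theta_0},\qquad m_\theta(s)=P(Y=1\mid S_\theta=s),\qquad m=m_{\theta_0},
\]
and let $S_i$ and $S_{0,i}$ be the values of $S$ and $S_0$ at $Z_i$. Let $\mu=P(Y=1)\in(0,1)$ and $\mu_0=1-\mu$.

\subsection*{ROC analysis}

Let $\TPR(c)=P(S_0>c\mid Y=1)$ and $\FPR(c)=P(S_0>c\mid Y=0)$. All inverses are defined by $T^{-1}(u)=\inf\{c:T(c)\le u\}$. The target is $\ROC(u)=\TPR\{\FPR^{-1}(u)\}$ at a given $u_0\in(0,1)$, and we write $c_0=\FPR^{-1}(u_0)$.

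\subsection*{Supervised and semi-supervised ROC analysis}

With $K_h(u)=K(u/h)/h$, the imputation model is
\[
\mhat(s)=\frac{\Pn[K_h(S-s)Y]}{\Pn[K_h(S-s)]},
\]
set to $1/2$ if the denominator vanishes. The two estimators of the TPR are
\[
\widehat\TPR_{supROC}(c)=\frac{\Pn[I(S>c)Y]}{\Pn[Y]},\qquad
\widetilde\TPR_{ssROC}(c)=\frac{\PN[I(S>c)\mhat(S)]}{\PN[\mhat(S)]}.
\]
The FPR estimators use $1-Y$ and $1-\mhat$ instead. Composing as above gives $\widehat\ROC_{supROC}$ and $\widetilde\ROC_{ssROC}$.

\subsection*{Assumptions}

\begin{assumption}[Sampling]\label{a1}
The observations are independent, those of the labeled sample are distributed as $(Y,Z)$ and the others as $Z$, and $n/N\to0$.
\end{assumption}

\begin{assumption}[Fitted score]\label{a2}
$\thetahat-\theta_0=O_p(N^{-1/2})$, with $p$ fixed.
\end{assumption}

\begin{assumption}[Kernel and bandwidth]\label{a3}
$K$ is symmetric, bounded and Lipschitz, $\int K=1$, and $\int u^2|K(u)|\,du<\infty$. The bandwidth is $h=n^{-\delta}$ with $1/4<\delta<1/2$.
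\end{assumption}

\begin{assumption}[ROC parameters]\label{a4}
The derivative $\lambda=\ROC'(u_0)$ exists, and for $y=0,1$,
\[
\sup_c|P(S_\theta>c\mid Y=y)-P(S_0>c\mid Y=y)|=O(\|\theta-\theta_0\|).
\]
\end{assumption}

\begin{assumption}[Regularity]\label{a5}
There is a constant $B$ such that, for $\theta,\theta'$ near $\theta_0$:
\begin{enumerate}
\item[(i)] $|S_\theta-S_{\theta'}|\le L(Z)\|\theta-\theta'\|$, where $E[L(Z)^2]<\infty$;
\item[(ii)] $S_\theta$ has a density $f_\theta\le B$ that vanishes outside a closed interval $J_\theta\subset[-B,B]$, and $f_\theta$ and $m_\theta$ are $B$-Lipschitz on $J_\theta$;
\item[(iii)] either (a) $K\ge0$ and $K(0)>0$, or (b) $K_h*f_\theta\ge1/B$ on $J_\theta$ for all $n\ge B$.
\end{enumerate}
\end{assumption}

\begin{remark}[Relation to the original hypotheses]
Assumptions \ref{a1}--\ref{a3} follow from those of \cite{Gao}. We do not need $\thetahat$ to be asymptotically linear. The derivative $\lambda$ occurs in their statement. The rest of Assumption~\ref{a4} is their gradient condition in the form they use it, namely uniformly in $c$ (see the remarks after their Assumption 2).

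Assumption~\ref{a5} is not listed in \cite{Gao}. Their proof, however, works with the density of $S_\theta$ and a Taylor expansion of $m_\theta$ for varying $\theta$, which corresponds to (ii). It also applies \cite{MS} over the whole range of the score. This requires a denominator bounded away from zero, which is (iii)(b), so (iii)(a) is an additional case. Finally, it takes uniformity in $\theta$ for granted, and (i) is a standard sufficient condition for that.
\end{remark}

\begin{remark}[The original hypotheses alone do not suffice]
Let $Z\sim\mathrm{Beta}(3,3)$, $P(Y=1\mid Z)=Z$ and $\theta_0=0$. By interleaving digits, encode each $k$-tuple from $(0,1)$ as a number in $(2^{-k},2^{1-k})$. Set $S_\theta(z)=1-z$ if $\theta$ encodes a tuple containing $z$, and $S_\theta(z)=z$ otherwise. Let $\thetahat$ encode $(Z_1,\dots,Z_{n+N})$. Then $\thetahat$ is exponentially small and the law of $(Y,S_\theta)$ is free of $\theta$, so the four assumptions of \cite{Gao} hold. Yet $S_i=1-Z_i$ for every $i$. Thus supROC converges to a curve below the diagonal, while $\ROC$ lies above it.
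\end{remark}

\section*{RESULTS}

\begin{theorem}[Theorem 1 of \cite{Gao}]\label{thm}
Under Assumptions \ref{a1}--\ref{a5},
\begin{align*}
n^{1/2}\big[\widetilde\ROC_{ssROC}(u_0)-\ROC(u_0)\big]
&=n^{-1/2}\sum_{i=1}^n\mathcal G(S_{0,i})[Y_i-m(S_{0,i})]+o_p(1),\\
n^{1/2}\big[\widehat\ROC_{supROC}(u_0)-\ROC(u_0)\big]
&=n^{-1/2}\sum_{i=1}^n\big[\mathcal G(S_{0,i})(Y_i-\mu)+\mathcal H(S_{0,i})\big]+o_p(1),
\end{align*}
where
\begin{align*}
\mathcal G(s)&=\mu^{-1}[I(s>c_0)-\ROC(u_0)]+\mu_0^{-1}\lambda[I(s>c_0)-u_0],\\
\mathcal H(s)&=I(s>c_0)-\ROC(u_0)-\lambda[I(s>c_0)-u_0].
\end{align*}
\end{theorem}

The proof is in Supplementary Section~\ref{sec:proof}. The two influence functions differ by a function of $S_0$, which is uncorrelated with the first of them. This recovers the conclusion of \cite{Gao} that ssROC is asymptotically at least as precise as supROC.

\section*{DISCUSSION}

Three choices simplify the argument. First, after rounding, a union bound replaces every appeal to equicontinuity. Second, we expand $\mhat$ around $D=K_h*f_\theta+\gamma^2$, for a sequence $\gamma^2=o(n^{-1/2})$. The remainder is $O(\gamma^2/D)$ at every unlabeled point, and $1/D$ has bounded mean. The endpoints of the support and the regions of low density therefore need no separate analysis, and $\mhat$ need not be uniformly consistent. The inflation is only a device of the proof, and the estimator is unchanged. Third, a single direct inversion of the FPR serves both estimators.

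Like the original theorem, ours concerns a nonrandom bandwidth. Kernels that take negative values are covered only under (iii)(b), since $\mhat$ may otherwise have poles.

\section*{CONCLUSION}

The expansions that justify ssROC reduce to one pointwise linearization, one deterministic smoothing lemma, and elementary bounds for sample means.

\section*{SUPPLEMENTARY MATERIAL}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Theorem 1}\label{sec:proof}

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$, $\theta$, $c$ or $s$. We write $P\phi$ for the mean of $\phi$ over a new pair $(Y,Z)$ with the data held fixed, and $\|\phi\|_2^2=P\phi^2$. Each $m_\theta$ is extended to a $B$-Lipschitz function from $\mathbb R$ to $[0,1]$. Set
\[
\eps=(\log n/n)^{1/2},\qquad \gamma=h+\eps/\sqrt h .
\]
Assumption~\ref{a3} gives $\gamma^2=o(n^{-1/2})$ and $n^{-2}h^{-2}\le\eps^2\le\gamma^2\le h$.

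Bernstein's inequality \cite[Chapter 2]{BLM} says that a mean of $k$ independent copies of $\phi$ is within $2\|\phi\|_2\sqrt{x/k}+2\|\phi\|_\infty x/k$ of $P\phi$ with probability at least $1-2e^{-x}$. Take $x$ to be a large multiple of $\log n$. For any nonrandom family of at most $n^C$ functions and $Q\in\{\Pn,\PN\}$, we get, with probability tending to one,
\begin{equation}\label{bern}
|(Q-P)\phi|\le C\big(\eps\|\phi\|_2+\eps^2\|\phi\|_\infty\big)\quad\text{for every $\phi$ in the family.}
\end{equation}
We work on finitely many events of probability tending to one without further comment.

Fix a reference threshold $t\in\{-\infty,c_0\}$. For $c\in[-\infty,\infty)$ put
\[
I_c=I(S_0>c),\qquad a(c)=P[I_cY],\qquad d(c,t)=\|I_c-I_t\|_2 .
\]
Write $X\approx X'$ if $|X-X'|\le o_p(n^{-1/2})+O_p(\eps)\,d(c,t)$ for all $c$, where the $o_p$ and $O_p$ terms do not depend on $c$.

\begin{tcolorbox}[title={Key Steps}]
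After rounding $\thetahat$ and $c$, we show that
\begin{align}
\Pn[I(S>c)Y]&\approx a(c)+(\Pn-P)[I_tY],\label{sup}\\
\PN[I(S>c)\mhat(S)]&\approx a(c)+\Pn[I_t\{Y-m(S_0)\}].\label{ss}
\end{align}
We then form ratios and invert the FPR, for both estimators at once.
\end{tcolorbox}

\subsection{Rounding}

The ball about $\theta_0$ of radius $N^{-1/2}\min\{n,(N/n)^{1/4}\}=o(n^{-1/2})$ contains $\thetahat$ with probability tending to one. Let $\Theta_n$ be an $n^{-2}N^{-1/2}$-net of this ball with $O(n^{3p})$ points. Let $\mathcal C_n$ be an $n^{-2}$-net of $[-B-1,B+1]$ with $O(n^2)$ points, including the endpoints.

From now on, $\theta$ is the point of $\Theta_n$ nearest to $\thetahat$, $c^*$ is the point of $\mathcal C_n$ nearest to $c$, and $I^*=I(S_\theta>c^*)$. \emph{We always apply \eqref{bern} to all grid points simultaneously}, so it does not matter that the selected point depends on the data.

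\begin{lemma}\label{lem:round}
With probability tending to one, uniformly in $c$:
\begin{enumerate}
\item[(i)] $\max_{i\le n+N}|S_i-S_\theta(Z_i)|\le n^{-2}$, and $I(S>c)=I^*$ on all but a fraction $C\eps^2$ of either sample;
\item[(ii)] $P[I^*Y]=a(c)+o(n^{-1/2})$;
\item[(iii)] $\|I^*-I_t\|_2+\|m_\theta(S_\theta)-m(S_0)\|_2\le d(c,t)+Cn^{-1/6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $(n+N)P(L^2>N)\to0$, we may assume $\max_iL(Z_i)\le N^{1/2}$, which gives the first claim. The two indicators in (i) can then differ only where $|S_\theta-c^*|\le2n^{-2}$. Applying \eqref{bern} to the indicator of this event completes (i). Part (ii) follows from Assumption~\ref{a4} and the bounded density.

The indicators $I^*$ and $I_c$ differ only if $|S_0-c|\le2n^{-1/3}$ or $L>n^{1/6}$, which has probability at most $Cn^{-1/3}$. Next, $q=m_\theta-m$ is bounded and Lipschitz, and $P[q(S_0)\{Y-m(S_0)\}]=0$. Hence
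\[
\|q(S_\theta)\|_2^2=P[q(S_\theta)\{Y-m(S_\theta)\}]\le C\,P|S_\theta-S_0|\le Cn^{-1/2}.
\]
Together with $\|m(S_\theta)-m(S_0)\|_2\le Cn^{-1/2}$, this proves (iii).
\end{proof}

\subsection{Supervised Estimator}

By Lemma~\ref{lem:round}(i),
\[
\Pn[I(S>c)Y]\approx P[I^*Y]+(\Pn-P)[I_tY]+(\Pn-P)[(I^*-I_t)Y].
\]
The first term is $\approx a(c)$ by part (ii). The last is $\approx0$ by part (iii) and \eqref{bern}. This proves \eqref{sup}.

\subsection{Semi-supervised Estimator}

Write $f=f_\theta$ and $J=J_\theta$, and let $g$ be the indicator of $J\cap(c^*,\infty)$. For $s\in J$ define
\[
D(s)=(K_h*f)(s)+\gamma^2,\qquad r(s)=P[K_h(S_\theta-s)\{Y-m_\theta(s)\}].
\]
Thus $\gamma^2\le D\le C$. The contribution of one labeled observation will turn out to be
\[
\psi=\int_J g(s)\frac{f(s)}{D(s)}K_h(S_\theta-s)\{Y-m_\theta(s)\}\,ds .
\]

\begin{lemma}\label{lem:smooth}
On $J$ we have $|K_h|*f\le CD$ and $|r|\le Ch(D+h)$. Moreover,
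\[
\int_J\frac fD\le C,\qquad \|\psi\|_\infty\le\frac Ch,\qquad |P\psi|\le Ch^2,\qquad
\|\psi-I^*\{Y-m_\theta(S_\theta)\}\|_2^2\le Ch .
\]
\end{lemma}

\begin{proof}
For some constant $b>0$,
\begin{equation}\label{local}
(|K_h|*f)(s)+h^{-1}P(|S_\theta-s|\le bh)\le CD(s),\qquad s\in J.
\end{equation}
In case (a) of Assumption~\ref{a5}(iii), choose $b$ so that $K\ge b$ on $[-b,b]$. In case (b), the left side is bounded and $D\ge1/B$.

Cut $J$ into at most $C/h$ intervals of length at most $bh$. By \eqref{local}, $f/D$ integrates to at most $Ch$ over each. So $\int_Jf/D\le C$, and hence $|\psi|\le C/h$. Since $f$ is Lipschitz on $J$ and $J$ has length at least $1/B$, \eqref{local} also gives $f\le C(D+h)$. Therefore
\[
|r(s)|\le\int|K(u)|\,Bh|u|\,\{f(s)+Bh|u|\}\,du\le Ch\{D(s)+h\}.
\]

Each $v\in\{f,g,gm_\theta\}$ has total variation at most $C$, so
\begin{equation}\label{bv}
\int|v(s+x)-v(s)|\,ds\le C|x|\qquad\text{and}\qquad\int|K_h*v-v|\le Ch .
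\end{equation}
Split $\psi=\psi_1+\psi_2$ according to $f/D=1+(f-D)/D$. The first part is the bounded function $\psi_1=Y(K_h*g)(S_\theta)-\{K_h*(gm_\theta)\}(S_\theta)$, so \eqref{bv} gives $\|\psi_1-I^*\{Y-m_\theta(S_\theta)\}\|_2^2\le Ch$. By the symmetry of $K$ and \eqref{bv},
\[
|P\psi_1|=\frac12\left|\iint K_h(z-s)\{m_\theta(z)-m_\theta(s)\}\{g(s)f(z)-g(z)f(s)\}\,ds\,dz\right|
\le Ch^2\!\int u^2|K(u)|\,du .
\]
For the second part, the Cauchy--Schwarz inequality and the bounds on $r$, $|K_h|*f$ and $f$ give
\begin{align*}
h^{-1}|P\psi_2|+\|\psi_2\|_2^2
&\le\int_J\frac{|f-D|\,|r|}{hD}+C\int_J\frac{(f-D)^2}{D}\\
&\le C\int_J|f-D|\Big(1+\frac hD\Big)
\le C\int_J|f-D|+Ch\int_J\Big(\frac fD+1\Big)\le Ch .
\end{align*}
The last step uses \eqref{bv} and $\gamma^2\le h$.
\end{proof}

\subsubsection*{Step 1: Linearization of the imputations}

Let $\fhat(s)=\Pn[K_h(S_\theta-s)]$ and $\rhat(s)=\Pn[K_h(S_\theta-s)\{Y-m_\theta(s)\}]$. The summands are bounded by $C/h$. By Lemma~\ref{lem:smooth}, their second moments are at most $CD(s)/h$, and $|r|\le C\gamma\sqrt D$. So \eqref{bern} yields
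\begin{equation}\label{rel}
|\fhat(s)-D(s)|+|\rhat(s)|\le C\gamma\sqrt{D(s)}
\end{equation}
on an $n^{-2}$-net of $J$. Moving $s$ by $n^{-2}$ changes $\fhat$, $\rhat$ and $D$ by at most $Cn^{-2}h^{-2}\le C\gamma^2$. Hence \eqref{rel} holds on all of $J$.

Take an unlabeled index $i$. Put $s=S_\theta(Z_i)$ and $e=\mhat(S_i)-m_\theta(s)$, and let $x$ be the denominator of $\mhat(S_i)$. By the definition of $\mhat$ and Lemma~\ref{lem:round}(i),
\[
x=\fhat(s)+O(\gamma^2),\qquad ex=\rhat(s)+O(\gamma^2).
\]
(If $x=0$, then \eqref{rel} forces case (a), where the numerator of $\mhat(S_i)$ vanishes too.)

We claim that $|e|\le C\gamma/\sqrt{D(s)}$. If $x\ge D(s)/2$, this is immediate from \eqref{rel}. Otherwise \eqref{rel} gives $D(s)\le C\gamma^2$. That rules out case (b), so $K\ge0$ and $|e|\le1$, and the claim holds again. Consequently $e\{D(s)-x\}=O(\gamma^2)$, and
\begin{equation}\label{lin}
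\mhat(S_i)=m_\theta(s)+\frac{\rhat(s)}{D(s)}+O\Big(\frac{\gamma^2}{D(s)}\Big)\qquad\text{uniformly in }i .
\end{equation}

\subsubsection*{Step 2: Averaging}

Let $W=\rhat(S_\theta)/D(S_\theta)$ and $V=\gamma^2/D(S_\theta)$. We have $0\le V\le1$, $W^2\le CV$ by \eqref{rel}, and $PV\le C\gamma^2$ by Lemma~\ref{lem:smooth}. So $V$ and $W$ are bounded, with $L_2$ norms at most $C\gamma$.

The functions $W$, and the event that \eqref{rel} holds throughout $\Theta_n$, depend only on the labeled sample. Conditionally on that sample, \eqref{bern} and Lemma~\ref{lem:round}(iii) give
\[
\PN V\le C\gamma^2,\qquad (\PN-P)\big[I^*\{m_\theta(S_\theta)+W\}-I_tm(S_0)\big]\approx0 .
\]
Also $(\PN-P)[I_tm(S_0)]=O_p(N^{-1/2})=o_p(n^{-1/2})$ by Chebyshev's inequality. With \eqref{lin}, Lemma~\ref{lem:round}(i) and Fubini's theorem, we obtain
\[
\PN[I(S>c)\mhat(S)]\approx P[I^*\{m_\theta(S_\theta)+W\}]=P[I^*Y]+\Pn\psi .
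\]
Finally, by Lemmas \ref{lem:round}(iii) and \ref{lem:smooth}, the function $\psi-I_t\{Y-m(S_0)\}$ has mean $O(h^2)$, supremum at most $C/h$, and $L_2$ norm at most $d(c,t)+C(\sqrt h+n^{-1/6})$. By \eqref{bern}, its labeled average is $\approx0$. Lemma~\ref{lem:round}(ii) now gives \eqref{ss}.

\subsection{Inversion for Both Estimators}

Let $\TPR_n$ and $\FPR_n$ denote either pair of estimators, and write $R=\ROC(u_0)$. Set
\[
(U_1,U_0)=\begin{cases}(Y,\ 1-Y)&\text{for supROC},\\ (Y-m(S_0),\ m(S_0)-Y)&\text{for ssROC},\end{cases}
\]
and let
\[
\zeta_1=\mu^{-1}\Pn[(I_{c_0}-R)U_1],\qquad \zeta_0=\mu_0^{-1}\Pn[(I_{c_0}-u_0)U_0].
\]
These averages are centered, as are those on the right of \eqref{sup} and \eqref{ss}. All are therefore $O_p(n^{-1/2})$ by Chebyshev's inequality.

Divide \eqref{sup} or \eqref{ss} at $t=c_0$ by the same expansion at $c=t=-\infty$, and use $|\TPR(c)-R|\le d(c,c_0)/\mu$. The same applies with $1-Y$ in place of $Y$. With $t=c_0$, this gives
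\begin{equation}\label{rates}
\TPR_n(c)\approx\TPR(c)+\zeta_1,\qquad \FPR_n(c)\approx\FPR(c)+\zeta_0 .
\end{equation}
By monotonicity, $\TPR(c)$ lies between the left and right limits of $\ROC$ at $\FPR(c)$. Differentiability at $u_0$ thus gives
\begin{equation}\label{diff}
\TPR(c)-R=\{\lambda+o(1)\}\{\FPR(c)-u_0\}\qquad\text{as }\FPR(c)\to u_0 .
\end{equation}

The threshold $\chat=\FPR_n^{-1}(u_0)$ satisfies $\FPR_n(\chat)\le u_0\le\FPR_n(\chat-)$, whether or not the step function $\FPR_n$ is monotone. Since $\FPR$ and $d(\cdot,c_0)$ are continuous, \eqref{rates} implies
\begin{equation}\label{thr}
\FPR(\chat)-u_0=-\zeta_0+o_p(n^{-1/2})+O_p(\eps)\,d(\chat,c_0).
\end{equation}
The right side is $O_p(\eps)$. Hence, by \eqref{diff},
\[
d(\chat,c_0)^2=\mu|\TPR(\chat)-R|+\mu_0|\FPR(\chat)-u_0|=O_p(\eps),
\]
and so $\eps\,d(\chat,c_0)=o_p(n^{-1/2})$. Combining \eqref{rates}, \eqref{diff} and \eqref{thr},
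\[
\TPR_n(\chat)-R=\zeta_1-\lambda\zeta_0+o_p(n^{-1/2}).
\]
For ssROC, $\zeta_1-\lambda\zeta_0=\Pn[\mathcal G(S_0)\{Y-m(S_0)\}]$. For supROC, substituting $Y=\mu+(Y-\mu)$ gives $\zeta_1-\lambda\zeta_0=\Pn[\mathcal G(S_0)(Y-\mu)+\mathcal H(S_0)]$. This proves Theorem~\ref{thm}. \qed

\begin{remark}[Uniformity in $u_0$]
If $\ROC$ is continuously differentiable near a compact subset of $(0,1)$, the expansions hold uniformly over that subset. Two changes are needed. First, let $t$ also range over $\mathcal C_n$ in \eqref{bern}. Rounding $t$ costs $O(\eps^2)$, as in Lemma~\ref{lem:round}(i). Second, replace both uses of Chebyshev's inequality by Kolmogorov's bound $\sup|F_k-F|=O_p(k^{-1/2})$ for an empirical distribution function, integrating by parts against $m$ where it appears. Every other estimate above is already uniform.
\end{remark}

\end{document}
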